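\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\def\BP{{\mathbb P}}
\def\BE{{\mathbb E}}
\def\BZ{{\mathbb Z}}
\def\bC{{\boldsymbol C}}
\def\bX{{\boldsymbol X}}
\def\bc{{\boldsymbol c}}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\endpf{\hfill $\Box$ \vskip0.5cm}
\def\proof{\noindent{\it Proof.\ }}

\begin{document}

\title{Time Averages of Growing Random Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
Gnedin and Stark showed that in the Chinese Restaurant Process (CRP) the proportion of time with a given number of fixed points has lower limit $0$ and upper limit $1$. We solve the same problem for every consistent, conjugation-invariant sequence of random permutations. If infinitely many cycles are created, then almost surely the limit points of the proportion fill an interval $[0,L]$, and we give a formula for $L$ in terms of the asymptotic frequencies of the cycles. We find necessary and sufficient conditions for $L=0$ and for $L=1$, and show that all intermediate values occur. For the CRP we obtain exact series tests which decide how closely the proportion approaches $0$ and $1$. The formula and the tests also cover the joint counts of cycles of sizes up to any fixed $k$.
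\end{abstract}

\section{Introduction}

A large uniform random permutation is a derangement, that is, has no fixed points, with probability close to $e^{-1}$. When permutations are grown by adding one element at a time, one may ask instead for the proportion of derangements among the first $n$ of them. Gnedin and Stark \cite{GS} posed this dynamic form of the rencontre problem and studied it for the Chinese Restaurant Process (CRP). Their Theorem 1 says that the number $T_n(c)$ of permutations with exactly $c$ fixed points among the first $n$ satisfies
\begin{equation}\label{GS1}
\liminf_{n\to\infty}n^{-1}T_n(c)=0,\qquad \limsup_{n\to\infty}n^{-1}T_n(c)=1\qquad{\rm a.s.}
\end{equation}
Which other growth rules behave like this? Can the proportion have a limit strictly between $0$ and $1$? And how close to the two extremes does the CRP come by time $n$?

We answer the first two questions for all consistent, conjugation-invariant growth rules. Under such a rule the cycles have asymptotic frequencies $p_1,p_2,\ldots$, on which we impose no regularity. We will show that, if infinitely many cycles are created, the first relation in (\ref{GS1}) always holds, while the second may fail. Theorem \ref{main} identifies the upper limit. For instance, when $\sum_jp_j=1$, the upper limit of the proportion of derangements is the supremum of those $r\in(0,1)$ for which
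$$
\int_1^\infty\prod_j\Big(1+e^{-p_jt}-\big(1+(1-r)p_jt\big)e^{-(1-r)p_jt}\Big)\,\frac{\dd t}{t}=\infty,
$$
and is $0$ if there are none. The main step is a rearrangement inequality, which shows that scattered visits to a state cannot produce a larger upper limit than uninterrupted sojourns do. From the formula we derive a necessary and sufficient condition for (\ref{GS1}) (Theorem \ref{fixed}). We also construct rules, with the mean number of fixed points growing like an iterated logarithm, whose upper limit is any prescribed number in $(0,1)$.

The third question is answered by two series tests (Theorem \ref{tests}). In the case of uniform permutations they imply that the proportion of derangements infinitely often exceeds $1-1/\log n$ and infinitely often falls below $(\log n)^{-2.22\ldots}$, and that neither exponent can be improved.

The later work on the dynamics of small cycles known to us concerns convergence in distribution. Galganov and Ilienko \cite{GI} found a Poisson scaling limit for the small blocks of the CRP, and Garza and Wang \cite{GW1,GW2} proved limit theorems for the two-parameter CRP. For finite Markov chains that move with probability of order $1/n$, limit laws of occupation proportions are due to Dietz and Sethuraman \cite{DS}; see also \cite{BC}. Given the frequencies, the cycle counts are the small counts of Karlin's occupancy scheme \cite{Karlin,GHP}. For these, Barbour and Gnedin \cite{BG} studied normal approximation, Key \cite{Key} a strong law, and Iksanov and Kotelnikova \cite{IK} laws of the iterated logarithm. The last paper assumes regular variation and excludes means of iterated logarithmic growth (\cite{IK}, Remark 1.3), which is the range of our examples. We are not aware of an earlier refinement of (\ref{GS1}).

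\section{Background}

By an {\it exchangeable growth rule} we mean a sequence of random permutations $\Pi^{(n)}$ of $\{1,\ldots,n\}$, $n\geq1$, such that the law of each $\Pi^{(n)}$ is conjugation-invariant and deleting $n+1$ from its cycle in $\Pi^{(n+1)}$ gives $\Pi^{(n)}$. The CRP with parameter $\theta>0$ is the rule in which $n+1$ opens a new cycle with probability $\theta/(\theta+n)$, and is placed right after any given earlier element with probability $1/(\theta+n)$.

Fix $k\geq1$ throughout. Let $\bC^{(n)}=(C_1^{(n)},\ldots,C_k^{(n)})$, where $C_i^{(n)}$ counts the $i$-cycles of $\Pi^{(n)}$. For $A\subset\BZ_+^k$ put
$$T_n(A):=\#\{m\leq n:\ \bC^{(m)}\in A\},$$
and write $T_n(\bc)$ if $A=\{\bc\}$. With a state $\bc=(c_1,\ldots,c_k)$ we associate
$$h=h(\bc):=\sum_{i=1}^kc_i,\qquad d=d(\bc):=\sum_{i=1}^kic_i .$$

The cycles of an exchangeable growth rule define an exchangeable partition of the positive integers. By Kingman's theorem (\cite{Kingman}; \cite{CSP}, Chapter 2) there is a random sequence $p=(p_1,p_2,\ldots)$ of nonnegative frequencies with $\sum_jp_j\leq1$, given which the partition is generated as follows. Balls $1,2,\ldots$ are thrown independently. Each falls in box $j$ with probability $p_j$, and with the remaining probability $1-\sum_jp_j$ stays a singleton forever. Balls in the same box belong to the same cycle. We write $\BP_p$ for the conditional law, and call $p$ {\it proper} if $\sum_jp_j=1$. Boxes with zero frequency are ignored.

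We shall need the Kochen--Stone lemma \cite{KS}: if $\sum_m\BP[E_m]=\infty$, then
\begin{equation}\label{KS}
\BP[E_m~{\rm i.o.}]\geq\limsup_{n\to\infty}\frac{\big(\sum_{m\leq n}\BP[E_m]\big)^2}{\sum_{m,l\leq n}\BP[E_m\cap E_l]}.
\end{equation}
The notation $f\lesssim g$ means that $f$ is at most a constant multiple of $g$, the constant not depending on the time variables, and $f\asymp g$ means $f\lesssim g\lesssim f$. We set $\sup\emptyset=0$.

\section{Poissonisation and sojourn probabilities}\label{Pois}

In this section $p$ is fixed and proper. As is customary in the occupancy problem \cite{Karlin,GHP}, we throw the balls at the jump times of an independent unit rate Poisson process $N(\cdot)$. The box contents $N_j(\cdot)$ are then independent Poisson processes with rates $p_j$. Put $\bC(t):=\bC^{(N(t))}$, where $\bC^{(0)}=0$, and
$$R_A(t):=\frac1t\int_0^t1\{\bC(s)\in A\}\,\dd s.$$
The strong law for the holding times of $N(\cdot)$, applied conditionally on $\bC^{(\cdot)}$, gives $R_A(t)-T_{N(t)}(A)/N(t)\to0$ a.s. So $R_A(t)$ and $n^{-1}T_n(A)$ have the same upper and lower limits.

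Call a box {\it small} while it holds between $1$ and $k$ balls. Box $j$ is small during the interval $I_j=[\sigma_j,\tau_j)$ between its first and $(k+1)$st arrivals. These intervals are bounded, so removing finitely many boxes does not affect $\limsup R_A(t)$. By Kolmogorov's zero-one law this upper limit is a.s. constant.

Let $\pi_i(x):=e^{-x}x^i/i!$, and for $0<a\leq b$ define
\begin{equation}\label{q}
y(a,b):=e^{-b}+\sum_{i>k}\pi_i(a),\qquad q(a,b):=\prod_jy(p_ja,p_jb).
\end{equation}
Then $y(p_ja,p_jb)$ is the probability that $I_j$ misses $[a,b]$, and $q(a,b)>0$ is the probability that $\bC(\cdot)$ vanishes on $[a,b]$. For $u\in(0,1]$ the positive function $y(ux,x)$ tends to $1$ as $x\to0$ and as $x\to\infty$, hence
$$\gamma_u:=\inf_{x>0}y(ux,x)>0.$$
The mean number of small boxes,
$$\mu(t):=\sum_j\sum_{i=1}^k\pi_i(p_jt)\leq t,$$
is continuous in $t$. From $1-y\leq-\log y\leq(1-y)/y$ we get
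\begin{equation}\label{muq}
\mu(t)\leq-\log q(t,t)\leq\mu(t)/\gamma_1 .
\end{equation}

A {\it placement} of the state $\bc$ is a set $S$ of $h$ boxes with labels $i_j\in\{1,\ldots,k\}$, $j\in S$, in which label $i$ is used $c_i$ times. Summing over placements, define
\begin{equation}\label{w}
w(t)=w_\bc(t):=\sum_S\prod_{j\in S}\pi_{i_j}(p_jt)=\BE\prod_{i=1}^k\binom{C_i(t)}{c_i},
\end{equation}
so that $w\equiv1$ for the zero state. Directly from the definitions,
\begin{equation}\label{mono}
w(t)\leq\mu(t)^h,\qquad t^{-d}w(t)~{\rm and}~t^{-k}\mu(t)~{\rm are~nonincreasing}.
\end{equation}

Let $P(a,b)=P_\bc(a,b)$ be the probability that $\bC(\cdot)=\bc$ throughout $[a,b]$. This event occurs exactly when, for some (unique) placement $S$, each box $j\in S$ holds $i_j$ balls throughout $[a,b]$ and all the other $I_j$ miss $[a,b]$. Since $\BP[N_j(ut)=N_j(t)=i]=u^i\pi_i(p_jt)$, it follows that
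\begin{equation}\label{Pwq}
u^dw(t)q(ut,t)\leq P(ut,t)\leq\gamma_u^{-h}u^dw(t)q(ut,t).
\end{equation}
A mere visit to $\bc$ during $[t,2t]$ requires a placement with $N_j(t)\leq i_j\leq N_j(2t)$ for all $j\in S$. With $x=p_jt$ we have
$$\BP[N_j(t)\leq i\leq N_j(2t)]\leq\sum_{l=0}^i\pi_l(x)\frac{x^{i-l}}{(i-l)!}=2^i\pi_i(x),$$
and therefore
\begin{equation}\label{visit}
\sum_S\BP[N_j(t)\leq i_j\leq N_j(2t)~{\rm for~all}~j\in S]\leq2^dw(t).
\end{equation}

Changing the time window affects $q$ by a power, uniformly in the frequencies.

\begin{lemma}\label{power}
{\rm (a)} If $0<a<a'\leq b'<b$, there is $K>1$ such that $q(at,bt)\leq q(a't,b't)^K$ for all $t>0$.

{\rm (b)} For $v>1$ there are $K_-(v),K_+(v)\in(1,\infty)$ such that for all $t>0$
$$q(t/v,vt)\leq q(t,t)^{K_-(v)},\qquad q(t,vt)\geq q(t,t)^{K_+(v)},$$
where $K_-(v)\to\infty$ as $v\to\infty$, and $K_+(v)\to1$ as $v\to1$.
\end{lemma}

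\proof
It suffices to compare the functions $f_{a,b}(x):=-\log y(ax,bx)$ uniformly in $x>0$. We have $f_{a,b}(x)\sim bx$ as $x\to0$, and $f_{a,b}(x)\sim\pi_k(ax)$ as $x\to\infty$. In case (a) the ratio $f_{a',b'}/f_{a,b}$ thus extends continuously to $[0,\infty]$, with end values $b'/b$ and $0$. It is everywhere less than $1$, hence so is its maximum.

For (b), the ratio $f_{1,1}/f_{1/v,v}$ is of the kind just considered, and decreases to $0$ pointwise on $[0,\infty]$ as $v\uparrow\infty$. The ratio $f_{1,v}/f_{1,1}$ is continuous on $[0,\infty]$ with end values $v$ and $1$, and decreases to $1$ pointwise as $v\downarrow1$. By Dini's theorem both convergences are uniform.
\endpf

We record two consequences. By part (a), for $0<a<a'\leq b'<b$ and any fixed $m\geq0$,
\begin{equation}\label{absorb}
q(at,bt)\,\big(1-\log q(at,bt)\big)^m\lesssim q(a't,b't).
\end{equation}
By part (b) and (\ref{muq}), for $u\in(0,1)$,
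\begin{equation}\label{qmu}
-\log q(ut,t)\lesssim\mu(ut).
\end{equation}

\section{Time averages for exchangeable growth rules}

A sojourn at $\bc$ that lasts from step $(1-r)n$ to step $n$ brings the proportion $n^{-1}T_n(\bc)$ up to at least $r$. This leads to the following function of the frequencies:
\begin{equation}\label{L}
L(\bc):=\sup\Big\{r\in(0,1):\ \sum_{n=1}^\infty\frac1n\,\BP_p\big[\bC^{(m)}=\bc~{\rm for~all}~(1-r)n\leq m\leq n\big]=\infty\Big\}.
\end{equation}
It turns out that nothing is gained by interrupting the sojourn, or even by pooling finitely many states.

\begin{theorem}\label{main}
For every exchangeable growth rule and every finite nonempty $A\subset\BZ_+^k$, the following hold almost surely:
\begin{itemize}
\item[\rm(i)] $\displaystyle\limsup_{n\to\infty}n^{-1}T_n(A)=\max_{\bc\in A}L(\bc)$;
\item[\rm(ii)] $\displaystyle\liminf_{n\to\infty}n^{-1}T_n(A)=0$, unless $\bC^{(n)}\in A$ for all large $n$.
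\end{itemize}
If $p$ is not proper, then $L(\bc)=0$. If $p$ is proper, then, with $q$ and $w_\bc$ given by {\rm(\ref{q})} and {\rm(\ref{w})},
\begin{equation}\label{Lint}
L(\bc)=\sup\Big\{r\in(0,1):\ \int_1^\infty w_\bc(t)\,q\big((1-r)t,t\big)\,\frac{\dd t}{t}=\infty\Big\}.
\end{equation}
\end{theorem}

The proof rests on three lemmas, in which we keep the setting of Section \ref{Pois}. The first gives the lower bound in (i).

\begin{lemma}\label{lower}
If $u\in(0,1)$ and $\int_1^\infty P_\bc(ut,t)\,\dd t/t=\infty$, then $\limsup_{t\to\infty}R_{\{\bc\}}(t)\geq1-u$ a.s.
\end{lemma}

\proof
Put $\gamma=\gamma_u$ and $\Lambda=2k/(u\gamma^2)$. In each interval $[\Lambda^i,\Lambda^{i+1}]$ choose a point where $P(ut,t)$ is at least its average with respect to $\dd t/t$. Keeping either the even or the odd $i$, we obtain times with $t_{m+1}\geq\Lambda t_m$ such that the events
$$E_m:=\{\bC(\cdot)=\bc~{\rm throughout}~[ut_m,t_m]\}$$
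have probabilities $x_m$ with $\sum_mx_m=\infty$. On $E_m$ let $S_m$ be the placement that realises $\bc$. Write $q_m=q(ut_m,t_m)$. Fix $m<l$, and set
$$\rho:=\frac{t_m}{ut_l}\leq\frac{\Lambda^{m-l}}{u},\qquad\varepsilon:=\frac{k\rho}{\gamma^2}\leq\frac12 .$$

Given $E_l$ and $S_l$, the $d$ balls in the boxes of $S_l$ have arrival times uniform on $[0,ut_l]$. If $S_m$ and $S_l$ share a box, one of these balls has arrived by time $t_m$. Hence
\begin{equation}\label{shared}
\BP[E_m\cap E_l,\ S_m\cap S_l\neq\emptyset]\leq d\rho\,x_l .
\end{equation}

To treat disjoint placements, let $y_j,y_j'\geq\gamma$ be the probabilities that $I_j$ misses $[ut_m,t_m]$ and $[ut_l,t_l]$, respectively, and let $z_j$ be the probability that it misses both. If $I_j$ meets both windows, then box $j$ is small at time $ut_l$ and one of its at most $k$ balls has arrived by $t_m$. This has probability at most $k\rho(1-y_j')$. By inclusion-exclusion,
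$$z_j\leq y_jy_j'+k\rho(1-y_j')\leq y_jy_j'\,e^{\varepsilon(1-y_j')}\leq y_j(y_j')^{1-\varepsilon}.$$
So the product of the $z_j$ over all boxes outside two given placements is at most $\gamma^{-4h}q_mq_l^{1-\varepsilon}$. Summing over pairs of disjoint placements, and using the independence of the boxes and (\ref{Pwq}), we obtain
\begin{equation}\label{disjoint}
\BP[E_m\cap E_l,\ S_m\cap S_l=\emptyset]\leq\gamma^{-4h}u^{2d}w(t_m)w(t_l)\,q_mq_l^{1-\varepsilon}\leq\gamma^{-4h}x_mx_l\,q_l^{-\varepsilon}.
\end{equation}
The factor $q_l^{-\varepsilon}$ need not be bounded. However, (\ref{muq}), (\ref{mono}) and (\ref{Pwq}) give $x_l\lesssim q_l(-\log q_l)^h$, so from $e^s-1\leq se^s$ we get
$$x_l(q_l^{-\varepsilon}-1)\lesssim\varepsilon\,q_l^{1/2}(-\log q_l)^{h+1}\lesssim\varepsilon .$$
Together with (\ref{shared}) and (\ref{disjoint}) this yields
$$\BP[E_m\cap E_l]\lesssim x_mx_l+\Lambda^{m-l}(x_m+x_l).$$
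The denominator in (\ref{KS}) is therefore $\lesssim(\sum_{m\leq n}x_m)^2+\sum_{m\leq n}x_m$, and $\BP[E_m~{\rm i.o.}]>0$. On $E_m$ we have $R_{\{\bc\}}(t_m)\geq1-u$. Since the upper limit is a.s. constant, the lemma follows.
\endpf

For the upper bound we divide time into cells. The next lemma says that, for a single box, an arbitrary collection of $\ell$ cells can be replaced by one interval ending at the last cell, with a loss of about $2\sqrt\ell$ cells. The interval does not depend on the frequency of the box.

\begin{lemma}\label{rearr}
Let $0\leq n_1<\cdots<n_\ell=b$ be integers, and suppose that $a:=b-\ell+1+2\sqrt\ell\leq b$. Then for all $j$ and $t>0$
$$\BP\big[I_j~{\rm contains~none~of~the~cells}~[n_it,(n_i+1)t],~1\leq i\leq\ell\big]\leq y(p_jat,p_jbt).$$
\end{lemma}

\proof
Take $t$ as the unit of time and put $x=p_jt$. The first $k+1$ arrival times in box $j$ have density $x^{k+1}e^{-xs_{k+1}}$ on the cone $\{0<s_1<\cdots<s_{k+1}\}$. The event $s_1>b$ has probability $e^{-xb}$. Let $\mathcal B$ be the part of the cone where $s_1\leq b$ and $[s_1,s_{k+1})$ contains none of the cells.

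Set $n_0=0$. For a point of $\mathcal B$ let $i$ be the index with $n_{i-1}<s_1\leq n_i$. The $i$th cell is not covered, so $s_{k+1}\leq n_i+1$, and all the coordinates lie in $[n_{i-1},n_i+1]$. This interval has length at most $v_i+2$, where $v_1=n_1$ and $v_i=n_i-n_{i-1}-1$ for $i\geq2$. The gaps $v_i\geq0$ add up to $b-\ell+1$. By Minkowski's inequality,
$$\big((k+1)!\,{\rm vol}\,\mathcal B\big)^{1/(k+1)}\leq\Big(\sum_{i=1}^\ell(v_i+2)^{k+1}\Big)^{1/(k+1)}\leq\sum_{i=1}^\ell v_i+2\ell^{1/(k+1)}\leq a .$$
Thus the volume of $\mathcal B$ does not exceed that of the part $\mathcal B'=\{s_{k+1}\leq a\}$ of the cone. We finish with the bathtub principle (\cite{LL}, Theorem 1.14). The density is at least $x^{k+1}e^{-xa}$ on $\mathcal B'\setminus\mathcal B$ and at most this value on $\mathcal B\setminus\mathcal B'$. Hence the probability of $\mathcal B$ is at most that of $\mathcal B'$, which is $\sum_{i>k}\pi_i(xa)$.
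\endpf

\begin{lemma}\label{upper}
Let $A$ be finite and $u\in(0,1)$. If $\int_1^\infty P_\bc(ut,t)\,\dd t/t<\infty$ for every $\bc\in A$, then $\limsup_{t\to\infty}R_A(t)\leq1-u$ a.s.
\end{lemma}

\proof
Fix $u'\in(0,u)$ and an integer $M$ with $(u-u')M>1+2\sqrt M$. Divide $[0,Mt]$ into $M$ cells of length $t$. If $R_A(Mt)>1-u'$, then $A$ is visited in more than $(1-u')M$ cells. So this event is covered by finitely many events of the following form, their number not depending on $t$. For integers $0\leq n_1<\cdots<n_\ell=b<M$ with $\ell>(1-u')M$, and for $\bc\in A$, let $E(t)$ be the event that $\bC(\cdot)$ visits $A$ in every cell $[n_it,(n_i+1)t]$ and visits $\bc$ in the last of them.

We estimate $\BP[E(t)]$. The choice of $M$ gives $\ell-1-2\sqrt\ell>(1-u)M$, so the number $a$ of Lemma \ref{rearr} satisfies $0<a<ub$. In particular $b\geq1$, and the last cell lies in $[bt,2bt]$. Choose $b_1<b_2<b$ with $a<ub_1$.

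Let $Z$ be the number of boxes $j$ for which $I_j$ contains at least one of the $\ell$ cells, and let $h^*$ be the maximum of $h$ over $A$. On $E(t)$ each of the cells is contained in at most $h^*$ intervals $I_j$, so $Z\leq Mh^*$. Moreover, there is a placement $S$ of $\bc$ with $N_j(bt)\leq i_j\leq N_j(2bt)$ for $j\in S$. For given $S$ this last event is independent of the event that at most $Mh^*$ boxes outside $S$ contribute to $Z$, which in turn implies $Z\leq h':=(M+1)h^*$. By (\ref{visit}),
$$\BP[E(t)]\leq2^dw(bt)\,\BP[Z\leq h'].$$

By Lemma \ref{rearr}, $Z$ is stochastically larger than a sum of independent Bernoulli variables with failure probabilities $y_j=y(p_jat,p_jbt)\geq\gamma_{a/b}$. Therefore
$$\BP[Z\leq h']\leq q(at,bt)\sum_{i=0}^{h'}\Big(\sum_j\frac{1-y_j}{y_j}\Big)^i\lesssim q(at,bt)\big(1-\log q(at,bt)\big)^{h'}\lesssim q(ub_1t,b_2t),$$
where the last step is (\ref{absorb}). For each $s\in[b_1t,b_2t]$ we have $q(ub_1t,b_2t)\leq q(us,s)$, and $w(bt)\lesssim w(s)$ by (\ref{mono}). Using (\ref{Pwq}) and averaging over $s$, we arrive at
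$$\BP[E(t)]\lesssim\int_{b_1t}^{b_2t}P_\bc(us,s)\,\frac{\dd s}{s}.$$

For any $\Lambda>1$ these bounds are summable along $t=\Lambda^m$, because the ranges of integration have bounded overlap. By the Borel--Cantelli lemma, a.s. $R_A(M\Lambda^m)\leq1-u'$ for all large $m$. As $tR_A(t)$ is nondecreasing, $\limsup R_A(t)\leq\Lambda(1-u')$. It remains to let $\Lambda\downarrow1$ and $u'\uparrow u$.
\endpf

\noindent{\it Proof of Theorem \ref{main}.}
We condition on $p$. If $p$ is not proper, then $C_1^{(n)}$ is at least a ${\rm Bin}(n,1-\sum_jp_j)$ variable. So $\sum_n\BP_p[\bC^{(n)}\in A]<\infty$, and all the assertions follow. Assume now that $p$ is proper.

Denote by $P_n(u)$ the probability in (\ref{L}) with $r=1-u$. Let $0<u<u'<1$ and $u/u'<\eta<1$. Outside an event whose probability is exponentially small in $t$, we have $un\leq N(u't)\leq N(t)\leq n$ for $n=\lceil t/\eta\rceil$, and $N(ut)\leq u'n\leq n\leq N(t)$ for $n=\lceil\eta t\rceil$. Hence, for some $\delta>0$,
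$$P_{\lceil t/\eta\rceil}(u)\leq P(u't,t)+O(e^{-\delta t}),\qquad P(ut,t)\leq P_{\lceil\eta t\rceil}(u')+O(e^{-\delta t}).$$
Integrating against $\dd t/t$ and using (\ref{Pwq}) gives (\ref{Lint}). Since $P(ut,t)$ is nondecreasing in $u$, part (i) now follows from Lemmas \ref{lower} and \ref{upper}.

For (ii), suppose first that $\mu$ is unbounded, and take $t_m\to\infty$ with $\mu(t_m)\to\infty$. By (\ref{mono}), $\mu(xt_m)\to\infty$ for every $x\in(0,1]$. The number of small boxes is a sum of independent indicators, so Chebyshev's inequality gives $\BP[\bC(xt_m)\in A]\to0$. Integrating over $x$ we get $\BE R_A(t_m)\to0$, and $\liminf R_A(t)=0$ a.s. by Fatou's lemma.

Suppose next that $\mu$ is bounded. If $\int_1^\infty w_\bc(t)\,\dd t/t=\infty$, then $L(\bc)=1$ by (\ref{qmu}) and (\ref{Lint}). Otherwise $\sum_mw_\bc(2^m)<\infty$ by (\ref{mono}), and by (\ref{visit}) the state $\bc$ is a.s. not visited after some finite time. Thus, almost surely, every state $\bc$ visited at arbitrarily large times has $\limsup R_{\{\bc\}}(t)=1$. Now if the path does not eventually stay in $A$, then it either eventually stays outside $A$, in which case $R_A(t)\to0$, or exits $A$ infinitely often. Only finitely many states can be reached from $A$ in one jump, so in the latter case some $\bc\notin A$ is visited at arbitrarily large times. Then $R_A\leq1-R_{\{\bc\}}$ gives $\liminf R_A(t)=0$.
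\endpf

Each new cycle changes the state, and successive values of $n^{-1}T_n(\bc)$ differ by at most $1/n$. Consequently, {\it on the event that infinitely many cycles are created, the set of limit points of $n^{-1}T_n(\bc)$ is a.s. the interval $[0,L(\bc)]$}. With finitely many cycles the counts eventually vanish. So under any exchangeable growth rule the proportion has probability zero of converging to a limit in $(0,1)$.

\section{The number of fixed points}

We specialise to $k=1$. The two extreme values of $L$ can then be recognised from the mean number of fixed points and the probability of a derangement at a single Poisson time,
$$\mu(t)=\sum_jp_jt\,e^{-p_jt},\qquad q(t,t)=\prod_j\big(1-p_jt\,e^{-p_jt}\big).$$
The dependence on $c\geq1$ enters only through the series
$$\Sigma_c:=\sum_{j_1<\cdots<j_c}\frac{p_{j_1}\cdots p_{j_c}}{(p_{j_1}+\cdots+p_{j_c})^c},$$
taken over boxes with positive frequency.

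\begin{theorem}\label{fixed}
Let $k=1$ and let $p$ be proper. Then
\begin{itemize}
\item[\rm(i)] $L(0)=1$ if and only if $\int_1^\infty e^{-K\mu(t)}\,\dd t/t=\infty$ for every $K>0$;
\item[\rm(ii)] $L(0)=0$ if and only if $\int_1^\infty q(t,t)^K\,\dd t/t<\infty$ for every $K>1$;
\item[\rm(iii)] for $c\geq1$, $L(c)=L(0)$ if $\Sigma_c=\infty$, and $L(c)=0$ if $\Sigma_c<\infty$.
\end{itemize}
\end{theorem}

\proof
Let $J(K)$ be the integral in (ii), which is nonincreasing in $K$, and let $Q(u)=\int_1^\infty q(ut,t)\,\dd t/t$. Lemma \ref{power}(b) and a rescaling of $t$ show that, for $u\in(0,1)$,
$$J\big(K_+(1/u)\big)=\infty\ \Longrightarrow\ Q(u)=\infty\ \Longrightarrow\ J\big(K_-(u^{-1/2})\big)=\infty .$$
By the properties of $K_\pm$, we have $Q(u)=\infty$ for all $u$ exactly when $J(K)=\infty$ for all $K$. Likewise $Q(u)=\infty$ for some $u<1$ exactly when $J(K)=\infty$ for some $K>1$. In view of (\ref{Lint}) and (\ref{muq}), this proves (i) and (ii).

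Let $c\geq1$. Termwise integration gives $\int_0^\infty w(t)\,\dd t/t=(c-1)!\,\Sigma_c$, and the integral over $(0,1)$ is finite since $w(t)\leq t^c$. Hence $\Sigma_c<\infty$ implies $L(c)=0$. Next, (\ref{muq}), (\ref{mono}) and (\ref{absorb}) give $w(t)q(ut,t)\lesssim q(a't,b't)$ whenever $u<a'<b'<1$, so that always $L(c)\leq L(0)$. It remains to prove the reverse inequality when $\Sigma_c=\infty$. We use the bound
$$w(t)=\BE\binom{C_1(t)}{c}\geq\mu(t)-c+1$$
and distinguish three cases. If $\mu$ is bounded, then $L(c)=1$ by (\ref{qmu}). If $\mu(t)\to\infty$, then eventually $w(t)\geq1$, so $L(c)\geq L(0)$.

Finally, let $\liminf\mu(t)<\infty=\limsup\mu(t)$. Fix $u\in(0,1)$ and $M>\max(c,\liminf\mu(t))$. Take an arbitrarily large $s$ with $\mu(s)\leq M$, and let $t$ be the first time after $s$ with $\mu(t)=M/u$. Since $\mu(t)/t$ is nonincreasing, $ut\geq s$, and hence $\mu(ut)\leq M/u$. Also $w(t)\geq1$. By (\ref{Pwq}) and (\ref{qmu}) there is $\delta>0$ with $P(ut,t)\geq\delta$ for arbitrarily large $t$. For such $t$ and $u'\in(u,1)$ we have $P(u't',t')\geq\delta$ for all $t'\in[ut/u',t]$. Therefore the integral in (\ref{Lint}) diverges for $r=1-u'$. As $u<u'$ were arbitrary, $L(c)=1$.
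\endpf

Combining the two theorems, (\ref{GS1}) holds under $\BP_p$ if and only if $p$ is proper with infinitely many positive terms, the condition in (i) is satisfied, and, when $c\geq1$, $\Sigma_c=\infty$. The condition in (i) is satisfied whenever $\mu(t)=o(\log\log t)$. For example, geometric frequencies give (\ref{GS1}) for every $c$. For $p_j$ proportional to $e^{-j^2}$ we get (\ref{GS1}) for $c=0,1$, while $L(2)=0$.

To see that intermediate values occur, fix $\alpha>0$ and take proper frequencies
$$p_j={\rm const}\cdot\exp\Big(-\frac{j}{\alpha\log(j+2)}\Big).$$
The points $x_j=-\log p_j$ have spacings $x_{j+1}-x_j\sim1/(\alpha\log x_j)$. So the number of them in $[s+a,s+b]$ is asymptotic to $\alpha(b-a)\log s$ as $s\to\infty$, and the number in $[s,s+1]$ is $O(\log(2+|s|))$ for all $s$. For a positive continuous function $f(x)=O(\min(x,1/x))$, approximation by step functions then gives
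$$\sum_jf(p_jt)=\sum_jf(e^{\log t-x_j})\sim\alpha\log\log t\int_0^\infty f(x)\,\frac{\dd x}{x}.$$
Hence $\mu(t)\sim\alpha\log\log t$ and $q(ut,t)=(\log t)^{-\alpha\Phi(u)+o(1)}$, where
$$\Phi(u):=-\int_0^\infty\log\big(1+e^{-x}-(1+ux)e^{-ux}\big)\,\frac{\dd x}{x}.$$
The function $\Phi$ is positive, continuous and strictly decreasing on $(0,1]$, with $\Phi(0+)=\infty$. Also $\Sigma_c=\infty$, because $p_{j+1}/p_j\to1$. We conclude that, for every $c\geq0$, almost surely
$$\limsup_{n\to\infty}n^{-1}T_n(c)=\begin{cases}1-\Phi^{-1}(1/\alpha),&\alpha<1/\Phi(1),\\ 0,&\alpha\geq1/\Phi(1).\end{cases}$$
As $\alpha$ varies, the upper limit takes every value in $[0,1)$.

\section{Excursions from a state of the tandem}

The rest of the paper concerns the CRP, with $\theta>0$, $k\geq1$ and $\bc\in\BZ_+^k$ arbitrary. We no longer condition on the frequencies. Instead we use the embedding in a birth process with immigration (\cite{Tav}; \cite{GS}, Section 5), in which cycles are created at rate $\theta$ and each $i$-cycle gains an element at rate $i$. The degree $B(t)$ jumps at rate $\theta+B(t)$, and $e^{-t}B(t)$ converges a.s. to a positive finite limit $W$. The counts $\bX(t):=\bC^{(B(t))}$ form an irreducible positive recurrent Markov chain, identified in \cite{GS} with a tandem of infinite-server queues. A sojourn of $\bX(\cdot)$ at $\bc$ is exponential with rate
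$$\lambda:=\theta+d .$$
We need the tail of the duration $D$ of an excursion, that is, of the time from leaving $\bc$ until the next return.

Put $x=e^{-t}$. In time $t$ an $i$-cycle grows to size $l$ with probability $\binom{l-1}{i-1}x^i(1-x)^{l-i}$. The cycles created meanwhile contribute independent Poisson numbers of $l$-cycles with means $\theta(1-x)^l/l$ (\cite{GS}, Theorem 2). Therefore $\BP[\bX(t)=\bc\,|\,\bX(0)=\bc]=F(e^{-t})$, where $F(x)$ is the coefficient of $z_1^{c_1}\cdots z_k^{c_k}$ in
$$\exp\Big(\theta\sum_{l=1}^k\frac{(1-x)^l}{l}(z_l-1)\Big)\prod_{i=1}^k\Big(1+\sum_{l=i}^k\binom{l-1}{i-1}x^i(1-x)^{l-i}(z_l-1)\Big)^{c_i}.$$
This is an entire function, say $F(x)=\sum_{m\geq0}a_mx^m$. Here $a_0>0$ is the stationary probability of $\bc$, while the behaviour at $t=0$ gives $\sum a_m=1$ and $\sum ma_m=\lambda$. The Laplace transform of $F(e^{-t})$ extends to the meromorphic function
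$$g(z):=\sum_{m=0}^\infty\frac{a_m}{z+m}.$$

\begin{lemma}\label{tail}
The function $g$ has a largest negative zero $-\beta$. If $\nu$ is its multiplicity, then
$$\BP[D>t]\asymp(1+t)^{\nu-1}e^{-\beta t},\qquad t\geq0 .$$
\end{lemma}

\proof
An excursion begins with an exponential holding time of rate at most $\lambda+1$. So $H(t):=\BP[D>t]$ is continuous and $H(t)\geq e^{-(\lambda+1)t}$. Decomposing at the first return to $\bc$ gives $(z+\lambda)g(z)=1+\lambda\,\BE[e^{-zD}]\,g(z)$ for $\Re z>0$, whence
$$\widehat H(z):=\int_0^\infty e^{-zt}H(t)\,\dd t=\frac1\lambda\Big(\frac1{zg(z)}-1\Big).$$
The right-hand side is meromorphic. It is regular at $0$ because $a_0>0$, and its poles are the zeros of $g$. The abscissa of convergence of the integral lies in $[-\lambda-1,0]$. By Landau's theorem, the abscissa of the Laplace transform of a nonnegative function is a singular point (\cite{Widder}, Chapter II, Section 5). So it is a pole $-\beta<0$, and there are no poles with $\Re z>-\beta$.

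As $|\Im z|\to\infty$ in any vertical strip,
$$zg(z)=1-\frac\lambda z+\frac1z\sum_m\frac{m^2a_m}{z+m}=1-\frac\lambda z+O(|z|^{-2}).$$
Hence each strip contains finitely many poles, and $\widehat H(z)-(z+\beta+1)^{-1}=O(|z|^{-2})$ there. We may thus write $H(t)-e^{-(\beta+1)t}$ as an absolutely convergent inversion integral, and move the contour slightly to the left of the line $\Re z=-\beta$. If $\nu'$ is the highest order of a pole on this line, the residues give
$$H(t)=t^{\nu'-1}e^{-\beta t}\big(b(t)+o(1)\big),\qquad t\to\infty,$$
where $b$ is a nonzero finite linear combination of functions $e^{{\rm i}\omega t}$ with real $\omega$.

The function $b$ is bounded, and the average of $|b|^2$ over $[t,t+\ell]$ tends to a positive constant as $\ell\to\infty$, uniformly in $t$. So for some $\ell$ and $\delta>0$, every interval $[t,t+\ell]$ contains a point where $|b|\geq\delta$. Since $H$ is positive and nonincreasing, $H(t)\asymp(1+t)^{\nu'-1}e^{-\beta t}$. This implies $\widehat H(z)\asymp(z+\beta)^{-\nu'}$ as $z\downarrow-\beta$, and therefore $\nu'=\nu$.
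\endpf

For the zero state, $D$ is a busy period. In that case exact tail asymptotics, with $\nu=1$, were obtained in \cite{GS} (Theorem 4), and the contour argument above follows the one outlined after that theorem. We also have $\nu=1$ for every state when $k=1$. Indeed, the chain is then reversible, so its spectral representation gives $a_m\geq0$, and $g'<0$ at all real regular points.

\section{Envelopes for the time averages in the CRP}

We can now measure the oscillations in (\ref{GS1}). The approach to $1$ is governed by the sojourns at $\bc$, and the approach to $0$ by the excursions from it.

\begin{theorem}\label{tests}
Consider the CRP with parameter $\theta>0$ and a state $\bc\in\BZ_+^k$. Let $\beta,\nu$ be as in Lemma {\rm\ref{tail}}, and let $\psi:[1,\infty)\to[2,\infty)$ be nondecreasing. Then
$$\BP\Big[\frac{T_n(\bc)}n\leq\frac1{\psi(n)}~{\rm i.o.}\Big]=0~{\rm or}~1\quad{\rm according~as}\quad\sum_{n=1}^\infty\frac{(\log\psi(n))^{\nu-1}}{n\,\psi(n)^\beta}<\infty~{\rm or}=\infty,$$
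and
$$\BP\Big[\frac{T_n(\bc)}n\geq1-\frac1{\psi(n)}~{\rm i.o.}\Big]=0~{\rm or}~1\quad{\rm according~as}\quad\sum_{n=1}^\infty\frac1{n\,\psi(n)^{\theta+d}}<\infty~{\rm or}=\infty.$$
\end{theorem}

\proof
Both assertions concern the events $n^{-1}T_n(A)\leq1/\psi(n)$, with $A=\{\bc\}$ in the first case and $A$ its complement in the second. We treat them together, replacing $(\beta,\nu)$ by $(\lambda,1)$ in the second case. Define
$$U(t):=\int_0^te^{s-t}\,1\{\bX(s)\in A\}\,\dd s\leq1 .$$
The number of jumps that $B(\cdot)$ makes by time $t$ while $\bX(s-)\in A$ differs from $T_{B(t)}(A)$ by at most $1$. Its compensator is
$$\int_0^t(\theta+B(s))\,1\{\bX(s)\in A\}\,\dd s\sim We^tU(t),$$
which tends to infinity by recurrence. A counting process with a continuous unbounded compensator is a unit rate Poisson process evaluated at the compensator. So the strong law gives
\begin{equation}\label{TU}
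\frac{T_{B(t)}(A)}{B(t)}\sim U(t)\qquad{\rm a.s.}
\end{equation}

Start from the first entrance to $A$ after $\bc$ has been hit, and let $V_1,D_1,V_2,D_2,\ldots$ be the lengths of the successive periods in $A$ and outside $A$. They are independent of each other and of the earlier path, and each of the sequences $(V_i)$, $(D_i)$ is identically distributed with finite mean. In both cases $V_i$ is stochastically larger than an exponential variable, and $H(x):=\BP[D_i>x]$ is continuous with $H(x)\asymp(1+x)^{\nu-1}e^{-\beta x}$ for $x\geq0$. As $H=1$ on the negative axis, it follows that
\begin{equation}\label{shift}
H(x-v)\lesssim e^{\beta v}H(x),\qquad x,v\geq0 .
\end{equation}

Let $Y_i$ be the value of $U$ at the beginning of period $D_i$, and let $s_i$ be the end of this period. Then $U(s_i)=e^{-D_i}Y_i$, and
$$Y_{i+1}=1-e^{-V_{i+1}}+e^{-V_{i+1}}U(s_i)\geq\max\big(1-e^{-V_{i+1}},\,e^{-D_i}Y_i\big).$$
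Choose an integer $m$ with $\varepsilon:=\beta/m\leq1/2$. For $s\geq0$ the last inequality and independence give
$$\BE[Y_{i+1}^{-s-\varepsilon}]\leq\BE[(1-e^{-V_1})^{-\varepsilon}]\;\BE[e^{sD_1}]\;\BE[Y_i^{-s}].$$
The first factor is finite, and so is the second for $s<\beta$. Taking $s=0,\varepsilon,\ldots,\beta-\varepsilon$ in turn shows that $\sup_{i>m}\BE[Y_i^{-\beta}]<\infty$. Now we condition on $Y_i$, as in Breiman's lemma on tails of products \cite{Breiman}, and use (\ref{shift}):
\begin{equation}\label{Utail}
\BP[U(s_i)\leq e^{-x}]=\BE[H(x+\log Y_i)]\lesssim H(x),\qquad i>m,~x\geq0 .
\end{equation}

By the strong law $s_i\sim\kappa i$ a.s., where $\kappa=\BE[V_1+D_1]$, and so $\log B(s_i)\sim\kappa i$. The series in the theorem converges together with $\sum_nH(\log\psi(n))/n$. By monotonicity and (\ref{shift}), for any $a,b>0$ it also converges together with
\begin{equation}\label{cond}
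\sum_iH\big(\log(b\,\psi(e^{ai}))\big).
\end{equation}

Suppose the series diverges. Then a.s. infinitely many of the independent events $D_i>\log(2\psi(e^{2\kappa i}))$ occur. For large such $i$ and $n=B(s_i)\leq e^{2\kappa i}$, relation (\ref{TU}) gives
$$n^{-1}T_n(A)\leq2U(s_i)\leq2e^{-D_i}\leq1/\psi(n).$$

Suppose the series converges. By (\ref{Utail}), (\ref{cond}) and the Borel--Cantelli lemma, a.s. $U(s_i)>2/\psi(e^{\kappa i/2})$ for all large $i$. On $[s_i,s_{i+1}]$ the function $U$ first increases and then decreases, so its minimum is at an endpoint. For large $i$ and $t\in[s_i,s_{i+1}]$ we have $n=B(t)\geq e^{\kappa(i+1)/2}$, and hence
$$n^{-1}T_n(A)\geq U(t)/2>1/\psi(n).$$
Every positive integer is a value of $B(\cdot)$, which completes the proof.
\endpf

Constant functions $\psi$ give back (\ref{GS1}), for all $k$ and $\bc$. Powers of the logarithm give the rates: almost surely
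$$\liminf_{n\to\infty}\frac{\log\big(n^{-1}T_n(\bc)\big)}{\log\log n}=-\frac1\beta,\qquad
\liminf_{n\to\infty}\frac{\log\big(1-n^{-1}T_n(\bc)\big)}{\log\log n}=-\frac1{\theta+d}.$$
For derangements $F(x)=e^{\theta(x-1)}$, so $\beta$ is the unique root in $(0,1)$ of
$$\sum_{m=0}^\infty\frac{\theta^m}{m!\,(m-\beta)}=0 .$$
In the uniform case $\theta=1$ this gives $\beta=0.450\ldots$ and $1/\beta=2.22\ldots$ Each of the inequalities
$$\frac{T_n(0)}n\leq\frac1{\big(\log n\,(\log\log n)^{1+\varepsilon}\big)^{1/\beta}},\qquad
\frac{T_n(0)}n\geq1-\frac1{\log n\,(\log\log n)^{1+\varepsilon}}$$
then holds a.s. for infinitely many $n$ if $\varepsilon=0$, and for only finitely many $n$ if $\varepsilon>0$.

\end{document}
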